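# Random Holdout: An Elementary Proof of the DLP Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A backdoored classifier is judged on two tasks, the normal one and the attacker's. The main theorem of *DLP: Data-Driven Label-Poisoning Backdoor Attack* bounds the test gap on each task by an empirical Rademacher complexity. Its proof quotes uniform deviation inequalities, whose standard derivation needs McDiarmid's inequality and symmetrization with a ghost sample. In this work, we give a self-contained proof that needs neither. We read the Rademacher signs as a random split of the data, freeze one part, and apply Hoeffding's lemma to the other. This yields the stated constants for both gaps simultaneously, and it removes one term from the backdoor bound.

## 1 INTRODUCTION

A backdoor attack has two goals: the trained model should output the attacker's label on selected inputs, and it should stay accurate elsewhere. The paper *DLP: Data-Driven Label-Poisoning Backdoor Attack*, cited below as (DLP), pursues both through one penalized objective. Its Theorem 1 compares the minimizer of that objective, on each task, with a model trained for that task alone.

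The existing proof is less elementary than it appears, for two reasons. First, all of its probabilistic work lies in two quoted lemmas on uniform deviations. The usual proof of such lemmas concentrates a supremum around its mean by a martingale argument, bounds the mean using a second sample, and then concentrates the Rademacher complexity as well. Second, this route loses constants. Even if the two concentration steps are merged, the remainder is larger by a factor of $\sqrt2$ than the theorem allows (Table 1).

We avoid both issues by comparing the uniform deviation with the empirical Rademacher complexity directly, on the same sample. Neither quantity is compared with its mean. The comparison leaves only an average of holdout errors, each of which is conditionally a sum of independent bounded variables.

Our contributions are the following. First, we prove the required deviation inequality using only Hoeffding's lemma and the inequalities of Jensen and Markov. Second, we obtain both gaps from that inequality and one comparison of objective values. Third, the conclusion is slightly stronger than the original: each gap fails with probability at most $\delta$, and the term $2m\tau/\lambda$ disappears.

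Section 2 reviews earlier work, and Section 3 recalls the setting. Section 4 states the theorem, and Section 5 concludes. Appendix A contains the whole proof.

Table 1: Routes to a bound "one-sided uniform deviation $\le 2\mathrm{Rad}_n+$ remainder" at confidence $1-\delta$. Here $\mathrm{Rad}_n$ is the empirical complexity, and the functions take values in an interval of length $b$.

| Route | No martingale inequality | No ghost sample | Remainder |
|---|:---:|:---:|:---:|
| McDiarmid, used twice | ✗ | ✗ | $3b\sqrt{\log(2/\delta)/(2n)}$ |
| McDiarmid, used once | ✗ | ✗ | $b\sqrt{2\log(1/\delta)/n}$ |
| Random holdout (this work) | ✓ | ✓ | $b\sqrt{\log(1/\delta)/n}$ |

## 2 RELATED WORK

**Theory of backdoor attacks** The formulation and the theorem studied here are due to (DLP). So is the idea of testing the objective at a feasible selection mechanism, which we keep. Manoj & Blum (2021), Wang et al. (2024) and Yu et al. (2024) give statistical analyses of other backdoor models. We know of no later proof of the DLP theorem.

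**Rademacher bounds** Data-dependent bounds of this type go back to Koltchinskii (2001), Bartlett et al. (2002) and Bartlett & Mendelson (2002). The lemmas in (DLP) are attributed to the survey of Boucheron et al. (2005). The proof by bounded differences (McDiarmid, 1989) and a ghost sample remains the one given in recent expositions, e.g., Bandeira et al. (2026, Theorem 9.5).

The first row of Table 1 is from Mohri et al. (2018, Theorem 3.3). The second comes from applying McDiarmid's inequality to the deviation minus $2\mathrm{Rad}_n$, which one observation can change by at most $2b/n$. Self-bounding inequalities can give smaller remainders when the complexity is small (Oneto et al., 2013; Pellegrina, 2020), at the price of heavier tools. We do not claim an optimal constant. Passing to the class of differences to control an excess risk is standard (e.g., Koltchinskii, 2006).

**Holdout estimates** The reading of Rademacher signs as a random split is well known. It is closely related to the maximum discrepancy of Bartlett et al. (2002) and to resampling penalties (Arlot, 2009). Controlling an average of dependent sums through Jensen's inequality is a device of Hoeffding (1963, Section 5), and Blum et al. (1999) use convexity in a similar way for cross-validation. Our addition is the comparison (5) below, which lets these ideas prove the Rademacher bound itself. We have not found that argument in the literature.

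## 3 DLP

Let $z_i=(x_i,y_i)$, $i=1,\dots,n$, be i.i.d. from a distribution on $\mathcal X\times\mathcal Y$, and let $\widetilde y\in\mathcal Y$ be the target label. The theorem in (DLP) takes $\mathcal Y=\{1,-1\}$ and $\widetilde y=1$, but we do not need this restriction. Let $f_\beta$ be a classifier and $\ell\ge0$ a loss. For a function $h$ on $\mathcal X\times\mathcal Y$, write
$$\mu(h)=\mathbb E\,h(z_1),\qquad \mu_n(h)=\frac1n\sum_{i=1}^n h(z_i).$$
As usual, all functions and suprema that appear are assumed measurable.

The attacker selects $m\ge1$ samples for relabeling through a score $g_W:\mathcal X\to[0,1]$. The losses of the two tasks are
$$h_\beta(x,y)=\ell(f_\beta(x),y),\qquad \widetilde h_{W,\beta}(x,y)=\mathbf 1\{y\ne\widetilde y\}\,g_W(x)\,\ell(f_\beta(x),\widetilde y).$$
The normal risks are $R(\beta)=\mu(h_\beta)$ and $R_n(\beta)=\mu_n(h_\beta)$. The backdoor risks are $\widetilde R(W,\beta)=\mu(\widetilde h_{W,\beta})$ and $\widetilde R_n(W,\beta)=\mu_n(\widetilde h_{W,\beta})$.

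The *normal classifier* $\hat\beta$ minimizes $R_n$. The *optimal backdoor choice* $(\overline W,\bar\beta)$ minimizes $\widetilde R_n$ subject to
$$\textbf{(C)}\qquad \sum_{j=1}^n\mathbf 1\{y_j\ne\widetilde y\}g_W(x_j)=m,\qquad g_W(x_j)\in\{0,1\}\ \text{ for all } j.$$

## 4 CONTINUOUS FORMULATION AND THEORETICAL RESULTS

### 4.1 CONTINUOUS FORMULATION

In (DLP), the constraint is replaced by the penalty
$$P_m(W)=\Big(\sum_{j=1}^n\mathbf 1\{y_j\ne\widetilde y\}g_W(x_j)-m\Big)^2+\sum_{j=1}^n g_W(x_j)\big(1-g_W(x_j)\big),$$
which is nonnegative and vanishes under **(C)**. Given $\lambda,\tau>0$, the *DLP attack* $(\widetilde W,\widetilde\beta)$ minimizes
$$J(W,\beta)=R_n(\beta)+\frac{n\lambda}{m}\widetilde R_n(W,\beta)+\frac\tau nP_m(W).\tag{1}$$
As in (DLP), the theorem presupposes that the three minimizers exist. They need not be unique.

### 4.2 THEORETICAL RESULTS

Let $\sigma$ be uniform on $\{-1,1\}^n$ and independent of the data. The empirical Rademacher complexity of a class $\mathcal F$ is
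$$\mathrm{Rad}_n(\mathcal F)=\frac1n\,\mathbb E_\sigma\sup_{h\in\mathcal F}\sum_{i=1}^n\sigma_ih(z_i).$$
Let $H$ be the class of all $h_\beta$, and let $G$ be the class of all $\widetilde h_{W,\beta}$.

**Assumption 1.** The loss takes values in $[0,B]$, where $B>0$.

**Theorem 1.** Under Assumption 1, for any $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$. In particular, they hold together with probability at least $1-2\delta$.

- Gap on the normal task:
$$R(\widetilde\beta)-R(\hat\beta)\le\lambda B+4\mathrm{Rad}_n(H)+2B\sqrt{\frac{\log(1/\delta)}{n}}.$$

- Gap on the backdoor task:
$$\widetilde R(\widetilde W,\widetilde\beta)-\widetilde R(\overline W,\bar\beta)\le\frac{Bm}{n\lambda}+4\mathrm{Rad}_n(G)+2B\sqrt{\frac{\log(1/\delta)}{n}}.$$

Adding the positive term $2m\tau/\lambda$ to the second bound gives Theorem 1 of (DLP). Without that term, neither bound depends on $\tau$. For fixed $\delta$, both tend to zero whenever $\lambda$, $m/(n\lambda)$ and the two complexities do.

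**Remark 1.** Nonnegativity of the loss is implicit in (DLP), whose proof uses it. Also, the printed definition of $G$ there has $\ell(f_\beta(x),y)$ where the backdoor risk has $\ell(f_\beta(x),\widetilde y)$. We treat this as a misprint, since the statement is false otherwise (Appendix B).

## 5 CONCLUSION

We proved the main theorem of (DLP) with its stated constants and without its $\tau$-dependent term. The only concentration tool is Hoeffding's lemma for a single bounded variable. The underlying deviation inequality applies to any bounded class, so it can replace the textbook empirical Rademacher bound elsewhere. We leave open whether an equally short argument gives the best constant in its remainder.

# Appendix

Section A proves Theorem 1 and then the lemma it uses. Section B justifies Remark 1 and is not needed for the proof.

## A PROOF

### A.1 PROOF OF THEOREM 1

We use one lemma, proved in Section A.2.

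**Lemma 1.** Let $\mathcal F$ be a nonempty class of functions with values in an interval of length $b>0$. With probability at least $1-\delta$,
$$\sup_{h\in\mathcal F}\big(\mu(h)-\mu_n(h)\big)\le2\mathrm{Rad}_n(\mathcal F)+b\sqrt{\frac{\log(1/\delta)}n}.$$

Let $\mathcal K$ be $H$ or $G$. The class $\{h-h':h,h'\in\mathcal K\}$ takes values in $[-B,B]$. Its complexity is $2\mathrm{Rad}_n(\mathcal K)$, because $\sigma$ and $-\sigma$ have the same law. By Lemma 1, with probability at least $1-\delta$, all $h,h'\in\mathcal K$ satisfy
$$\mu(h)-\mu(h')\le\mu_n(h)-\mu_n(h')+4\mathrm{Rad}_n(\mathcal K)+2B\sqrt{\frac{\log(1/\delta)}n}.\tag{2}$$

It remains to bound the two empirical gaps. For every $\beta$ we have $J(\widetilde W,\widetilde\beta)\le J(\overline W,\beta)$. Since $P_m(\widetilde W)\ge0=P_m(\overline W)$, Eq. (1) gives
$$\big[R_n(\widetilde\beta)-R_n(\beta)\big]+\frac{n\lambda}m\big[\widetilde R_n(\widetilde W,\widetilde\beta)-\widetilde R_n(\overline W,\beta)\big]\le0.\tag{3}$$
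The first bracket is at least $-B$. The second is at least $-mB/n$, because $\overline W$ satisfies **(C)**. Taking $\beta=\hat\beta$ and then $\beta=\bar\beta$ in (3) therefore gives
$$R_n(\widetilde\beta)-R_n(\hat\beta)\le\lambda B,\qquad \widetilde R_n(\widetilde W,\widetilde\beta)-\widetilde R_n(\overline W,\bar\beta)\le\frac{Bm}{n\lambda}.\tag{4}$$
Eq. (2) holds for all pairs at once, so it applies to these data-dependent choices. Substituting (4) into (2), for $\mathcal K=H$ and $\mathcal K=G$ respectively, proves the two bounds. A union bound gives the joint statement. $\square$

### A.2 PROOF OF LEMMA 1

*Proof.* We use Hoeffding's lemma (Hoeffding, 1963): if $\xi$ has mean zero and takes values in an interval of length $b$, then $\mathbb Ee^{t\xi}\le e^{t^2b^2/8}$ for all $t$. (The function $\log\mathbb Ee^{t\xi}$ and its derivative vanish at $0$. Its second derivative is the variance of a law on that interval, hence at most $b^2/4$.)

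**Split the sample.** For $\sigma\in\{-1,1\}^n$, let $I=\{i:\sigma_i=1\}$ be the holdout set, and define
$$U_\sigma(h)=|I|\,\mu(h)-\sum_{i\notin I}h(z_i),\qquad U_\sigma=\sup_{h\in\mathcal F}U_\sigma(h),\qquad V_\sigma=\sup_{h\in\mathcal F}\sum_{i=1}^n\sigma_ih(z_i).$$
Each index lies in $I$ with probability $1/2$, so $\mathbb E_\sigma U_\sigma(h)=\frac n2(\mu(h)-\mu_n(h))$. Also, $\mathbb E_\sigma V_\sigma=n\mathrm{Rad}_n(\mathcal F)$. Hence, for every sample,
$$\Delta:=\sup_{h\in\mathcal F}\big(\mu(h)-\mu_n(h)\big)-2\mathrm{Rad}_n(\mathcal F)\le\frac2n\,\mathbb E_\sigma[U_\sigma-V_\sigma].\tag{5}$$

**Bound one split.** Fix $t>0$, $\sigma$ and $(z_i)_{i\notin I}$. Let $\mathbb E'$ integrate over the holdout points $(z_i)_{i\in I}$. For each $h\in\mathcal F$, the definition of $V_\sigma$ gives
$$U_\sigma(h)-V_\sigma\le\sum_{i\in I}\big(\mu(h)-h(z_i)\big).$$
The number $U_\sigma(h)$ does not depend on the holdout points, so its supremum can be taken outside $\mathbb E'$. Independence and Hoeffding's lemma then give
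$$\mathbb E'e^{t(U_\sigma-V_\sigma)}=\sup_{h\in\mathcal F}\mathbb E'e^{t(U_\sigma(h)-V_\sigma)}\le e^{t^2b^2|I|/8}.\tag{6}$$

**Average over splits.** Let $\mathbb E$ integrate over the whole sample, and note that $\mathbb E_\sigma|I|=n/2$. By (5), Jensen's inequality for $\mathbb E_\sigma$, and then (6),
$$\mathbb E\exp\Big(\frac{tn\Delta}2-\frac{t^2b^2n}{16}\Big)\le\mathbb E_\sigma\,\mathbb E\exp\Big(t(U_\sigma-V_\sigma)-\frac{t^2b^2|I|}8\Big)\le1.$$
For $\varepsilon>0$, Markov's inequality with $t=4\varepsilon/b^2$ gives $\Pr(\Delta>\varepsilon)\le e^{-n\varepsilon^2/b^2}$. Take $\varepsilon=b\sqrt{\log(1/\delta)/n}$. $\square$

## B THE LABEL IN THE DEFINITION OF $G$

We show that the backdoor bound of (DLP) fails if $G$ is formed with $\ell(f_\beta(x),y)$. Let $x$ be uniform on $[0,1]$. Take $y\equiv-1$, $\widetilde y=1$, $f_\beta\equiv-1$ and the zero-one loss. The class so formed is $\{0\}$, which has complexity zero.

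For $W=(W_0,\dots,W_n)\in\mathbb R^{n+1}$, let $g_W$ be the indicator of $\{W_1,\dots,W_n\}$ if $W_0\ge0$, and of its complement otherwise. Set $m=\lambda=1$ and $\tau=1/n$. Then $J=s+(s-1)^2/n^2$, where $s=\sum_jg_W(x_j)$ is a nonnegative integer.

The indicator of the complement of the sample has $s=0$, so it minimizes $J$. Its backdoor risk is $1$. Every $W$ satisfying **(C)** has $\widetilde R_n=1/n$, so the indicator of $\{x_1\}$ is an optimal backdoor choice. Its backdoor risk is $0$. The gap is thus $1$ almost surely, whereas the bound would be $2\sqrt{\log(1/\delta)/n}+3/n$, which is less than $1$ for large $n$.
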